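# Universal Piecewise Polynomial Estimators with Limited Memory Are Near Optimal for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binev, Cohen, Dahmen and DeVore proved that a piecewise polynomial thresholding estimator attains near optimal rates in probability, under a regularity assumption on the input distribution and with no constraint on storage. We determine, up to logarithmic factors, what can be achieved with any prescribed memory and number of passes over the data, for every input distribution. We construct a thresholding algorithm that satisfies an oracle inequality in probability on each dyadic cube. For every input distribution and regression function, it competes with the best memory-limited algorithm that knows the input distribution and the tree approximation errors of the function. On the classes of Binev et al. this yields an explicit three-term rate with a matching lower bound. With ample memory we recover their rate, without their assumption and with a smaller logarithm.

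**Key Words:** Distribution-free regression, adaptive partitioning, estimates in probability, streaming algorithms, memory lower bounds

**AMS Subject Classification:** 62G08, 62G20, 41A25, 68W27

## 1 Introduction

Data are often produced in larger quantities than can be stored, so that an estimator must extract what it needs while they go by. Adaptive partitioning is attractive here because its output is short. However, finding a good partition may take far more memory than writing it down. Our purpose is to quantify this cost.

Let $X=[0,1]^d$ and let $\rho$ be an unknown probability measure on $X\times[-1,1]$. Any other bound on the response reduces to this one by scaling. We write $\mu$ for the marginal on $X$ and $f_\rho(x)=\mathbb E(y\mid x)$ for the regression function. The norm of $L_2(X,\mu)$ is $\|\cdot\|$, and that of $L_2(I,\mu)$ is $\|\cdot\|_I$. From $m\ge2$ independent observations $\mathbf z=((x_i,y_i))_{i\le m}$ we seek $f_{\mathbf z}$ such that $\|f_\rho-f_{\mathbf z}\|$ is small with high probability.

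Our starting point is Theorem 4.7 of Binev, Cohen, Dahmen and DeVore [1]. It concerns $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$, where $\gamma$ and $s$ are the orders of approximation on uniform and on adaptive partitions. If $\mu$ satisfies a regularity condition, called Assumption A, then with probability at least $1-m^{-\beta}$ their estimator obeys

$$\|f_\rho-f_{\mathbf z}\|^2\lesssim\Big(\frac{\log^2m}{m}\Big)^{\frac{2s}{2s+1}}.\tag{1.1}$$

We construct an estimator that makes $P$ passes over the data and stores $O(N\log^7m)$ numbers, for any given $P$ and $N$. For arbitrary $\mu$, with the same probability,

$$\|f_\rho-f_{\mathbf z}\|^2\lesssim\Big(\frac{\log m}{m}\Big)^{\frac{2s}{2s+1}}+N^{-2s}+(mPN)^{-\alpha},\tag{1.2}$$

where

$$\frac1\alpha:=1+\frac1{2s}+\zeta,\qquad \zeta:=\min\Big\{1+\frac1{2s},\frac1{2\gamma}\Big\}.\tag{1.3}$$

The three terms are the costs of estimating, storing and locating the polynomial pieces. For $\gamma\le s$, none of them can be improved beyond logarithms. Thus $\gamma$, which does not affect the rate (1.1), determines the memory needed to attain it.

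The bound (1.2) is a worst case over marginals. Our main result is that the same estimator is near optimal for each marginal separately, and for each sequence of tree approximation errors.

We make this notion precise in §2 and discuss earlier work in §3. In §4 we describe the algorithm and prove a local oracle inequality (Theorem 4.1). In §5 we prove lower bounds, the optimality result (Theorem 5.2) and the sharp rates (Theorem 5.3). Remaining questions are collected in §6.

## 2 Criteria for Estimators with Limited Memory

A *$(P,B)$-algorithm* reads the sample $P$ times in the same order and keeps a state of $B\ge1$ bits. Each new state is an arbitrary measurable function of the old state, the current observation, the time and a random seed. The output is a function of the final state and the seed. Neither the clock nor the seed counts as memory.

Fix $\mu$, $m$ and $P$, and let $\mathcal F$ be a class of functions bounded by one. We denote by $\mathcal R_B(\mathcal F)$ the infimum of all $\varepsilon$ for which some $(P,B)$-algorithm satisfies

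$$\mathbb P\{\|g-f_{\mathbf z}\|^2\ge\varepsilon\}<1/4\quad\text{for all }g\in\mathcal F,$$

when $x$ has law $\mu$ and $y=\pm1$ has conditional mean $g(x)$. This algorithm may depend on $\mu$ and $\mathcal F$.

Next we describe the classes. Let $\mathcal D_j$ be the partition of $X$ into the $2^{jd}$ dyadic cubes of *level* $j$. All partitions below are finite and consist of dyadic cubes. The *depth* of a partition is the largest level occurring in it. Fix a degree $K$, let $\Pi_K$ be the space of polynomials of degree at most $K$, and put $\lambda=\dim\Pi_K$. Define

$$e_I(f):=\min_{p\in\Pi_K}\|f-p\|_I^2,\qquad E(f,\Lambda):=\sum_{I\in\Lambda}e_I(f).$$

Let $\sigma_{n,j}(f)^2$ be the minimum of $E(f,\Lambda)$ over partitions with at most $n$ cubes and depth at most $j$. Put $\sigma_n=\min_j\sigma_{n,j}$.

If $|f|\le1$, then $e_I(f)\le\mu(I)$. Moreover, the errors of disjoint subcubes of $I$ sum to at most $e_I(f)$. This gives the following observation.

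**Remark 2.1** *Suppose that $\nu$ cubes of one level satisfy $e_I(f)\ge t$. If $\Lambda$ subdivides at most half of them, and in particular if $\#\Lambda\le\nu$, then $E(f,\Lambda)\ge\nu t/2$.*

The classes of [1] are defined by

$$|f|_{\mathcal A^\gamma}:=\sup_j2^{jd\gamma}E(f,\mathcal D_j)^{1/2},\qquad |f|_{\mathcal B^s}^p:=\sup_{\eta>0}\eta^p\,\#\mathcal T(f,\eta),\qquad \frac1p=s+\frac12 .$$

Here $\mathcal T(f,\eta)$ is the smallest tree, possibly empty, that contains every cube whose subdivision lowers the squared error by more than $\eta^2$. For $f\in\mathcal B^s$ one has $\sigma_n(f)\lesssim n^{-s}$, see [1, (4.6)].

To assess an estimator on an individual function $f$, we use the class of functions that are no harder to approximate:

$$\mathcal K(f):=\{g:\ |g|\le1,\ \|g\|\le\|f\|,\ \sigma_{n,j}(g)\le\sigma_{n,j}(f)\text{ for all }n\ge1,\ j\ge0\}.$$

Any class defined by upper bounds on the numbers $\sigma_{n,j}$ contains $\mathcal K(f)$ as soon as it contains $f$. We ask two questions.

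(i) Can one algorithm, knowing neither $\mu$ nor $f_\rho$, attain $\mathcal R_B(\mathcal K(f_\rho))$ with high probability and with memory close to $B$?

(ii) What is the size of $\mathcal R_B$ on balls of $\mathcal A^\gamma\cap\mathcal B^s$?

## 3 Some Earlier Results

### 3.1 Estimates in Probability

Piecewise constant thresholding was analyzed for arbitrary $\mu$ in [3]. The estimate (1.1) for higher degrees comes from [2]. Its Assumption A requires $L_2(I,\mu)$-orthonormal bases of $\Pi_K$ that are bounded by $C\mu(I)^{-1/2}$ on every cube $I$. A counterexample in [1, §4.2] shows that a single truncated least squares fit can fail without it. Modified estimators, and guarantees for individual functions, are proposed as further directions in [1, §5].

More recent bounds in probability include those for empirically optimal trees [14] and for online-to-batch estimators in Besov spaces [7]. They do not address a prescribed memory budget. We shall use the following result of Mourtada, Vaškevičius and Zhivotovskiy. We state it for the features given by the monomials of $\Pi_K$ multiplied by the indicator $\chi_I$.

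**Theorem 3.1 ([8, Theorem 1])** *Take $k$ independent observations. Let $h$ be the least squares polynomial for those that fall in $I$, chosen with minimal coefficient norm and then truncated to $[-1,1]$. For every $\mu$,*

$$\mathbb E\|f_\rho-h\|_I^2\le e_I(f_\rho)+\frac{8\lambda}{k+1}.$$

We turn this into a bound in probability by the standard device of choosing among independent fits on held-out data. This step is what removes Assumption A.

### 3.2 Memory Constraints

Zhang and Simon [15] and Quan and Lin [10] study the memory of one-pass regression on Sobolev and Hölder type classes. There linear methods are optimal, and the memory needed is essentially the size of the estimate. In finite-dimensional problems it is known that searching for a sparse signal can cost more than storing it; see Shamir [11], Steinhardt and Duchi [12], and Dagan and Shamir [5]. We know of no earlier answer to questions (i) and (ii).

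Three further ideas are borrowed. Replacing an inherited predictor only when a local fit is significantly better is the principle of the tree algorithm of Deng and Hsu [6], which builds on Tosh and Hsu [13]. We need a version with fast rates and a bound on the number of replacements in terms of approximation errors. Our sweeps resemble the multi-pass sorting of Munro and Paterson [9]. Finally, the information bound in §5.1 follows the distributed data processing argument of Braverman et al. [4]. We prove everything we need from these sources.

## 4 Thresholding with Limited Memory

In this section $f=f_\rho$ and $e_I=e_I(f)$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and $K$.

### 4.1 The Algorithm

The inputs are $m$, integers $N,P,J\ge1$ and $\delta\in(0,1)$. The integer $J$ limits the depth. Put

$$L:=J+d+\lceil\log_2(m^4/\delta)\rceil,\qquad W:=mPN,\qquad Q:=1000\cdot2^dL^4N .$$

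If $m<60L$, the output is zero. Otherwise let $k_{\max}$ be the largest power of two not exceeding $m/(60L)$.

**Timetable.** Group the sample into $\lfloor m/4\rfloor$ consecutive quadruples. Let $\mathbf z^{(i)}$ consist of their $i$-th members. The passes present the quadruples cyclically. A *round of size $k$* has four phases. Phase $i$ reads the next $Lk$ quadruples and uses only their $i$-th members.

There is one *stage* for each $k=k_{\max},k_{\max}/2,\dots,1$, in this order. It consists of

$$R_k:=\Big\lceil\frac{k_{\max}P}{kL}\Big\rceil$$

rounds of size $k$. There are at most $L$ stages, so the number of quadruples read is

$$4L\sum_kkR_k\le12Lk_{\max}P\le P\lfloor m/4\rfloor .$$

The timetable is deterministic. The observations used within one phase are distinct, hence independent.

**Lists.** For each $\theta\in\Theta:=\{4\cdot2^{-i}:0\le i<L\}$ we maintain a list $\mathcal M_\theta$, initially empty, of cubes $A$ with truncated polynomials $h_A$. The function *inherited* by a cube $I$ is $h_A$ for the smallest listed $A\supsetneq I$, and zero if there is none. A list that exceeds $Q$ entries is discarded.

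Two functions $g,h$ are compared on $I$ through the average $\bar\xi_I(g,h)$, over the observations of a phase, of

$$\xi:=\chi_I(x)\Big[(y-g(x))^2-(y-h(x))^2-\tfrac14(g(x)-h(x))^2\Big].\tag{4.1}$$

**Sweeps.** Order $\mathcal D_j$ lexicographically by the path from the root, so that each coarser cube is an interval. Suppose that the levels up to $j^-$ are *settled*; initially $j^-=-1$. For $j>j^-$, the *sweep $(k,j)$* starts with a pointer placed before the first cube of $\mathcal D_j$. In each round of stage $k$ it performs the following four phases.

1. *Locate.* Among the cubes of $\mathcal D_j$ that come after the pointer and receive a point in this phase, keep the first $Q$, or all of them if there are fewer. The *batch* consists of the cubes with level in $(j^-,j]$ that contain a kept cube but not the pointer. Then move the pointer to the last kept cube, if there is one.
2. *Fit.* Cut the phase into $L$ blocks of $k$ observations. For each $I$ in the batch and each block, compute the fit of Theorem 3.1.
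3. *Choose.* For each $I$ in the batch, let $h_I$ be the one of these $L$ fits with the least empirical squared error on $I$ in this phase.
4. *Test.* At the end of the phase, go through the batch from coarse to fine. For each remaining list, add $(I,h_I)$ to $\mathcal M_\theta$ if
$$\bar\xi_I(g,h_I)>2\Big(\theta+\frac{110\lambda}{k}\Big),\tag{4.2}$$
where $g$ is the function that $I$ inherits from $\mathcal M_\theta$ at that moment.

In phase 4, $g$ is either inherited from one of the lists at the start of the round or equals $h_A$ for an ancestor $A$ in the batch. So it suffices to accumulate at most $2L$ averages per cube.

A sweep is *complete* if some round keeps fewer than $Q$ cubes.

**Algorithm:** *In stage $k$:*

- *run the sweeps $(k,j)$, $j^-<j\le J$, in parallel, each on its own copy of the lists;*
- *if some are complete, adopt the lists of the complete sweep with the largest $j$ and set $j^-:=j$; otherwise change nothing.*

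*After the last stage, take the smallest $\theta$ whose list remains. Set $f_{\mathbf z}(x):=h_A(x)$ for the smallest $A\in\mathcal M_\theta$ containing $x$, and $f_{\mathbf z}(x):=0$ if there is none.*

Since $L<Q$, all sweeps with $k=1$ are complete, so every level up to $J$ gets settled. Since $\xi\le8$, the list with $\theta=4$ always remains.

To state the result, let $\mu_{l,r}$ and $e_{l,r}$ be the $r$-th largest values of $\mu(I)$ and of $e_I$ over $I\in\mathcal D_l$. Both are zero for $r>2^{ld}$. Define

$$\theta_*:=\max_{l\le J}e_{l,N},\qquad \tau_j:=\max_{l\le j}\ \max_{r\ge1}\ \min\Big\{\mu_{l,r},\frac rW\Big\},\qquad w_j:=\max\Big\{\frac Lm,\theta_*,\tau_j\Big\}.$$

From $\mu_{l,r}\le1/r$ and $\mu_{l,\lceil r/2^d\rceil}\ge\mu_{l+1,r}$ we obtain

$$\tau_j\le\min\{2^{jd}/W,\ W^{-1/2}\},\qquad \tau_j\le\tau_{j+1}\le2^d\tau_j .\tag{4.3}$$

**Theorem 4.1** *The algorithm uses at most $P$ passes, $O(NL^7)$ registers and $mPL^{O(1)}$ arithmetic operations. For every $\rho$, with probability at least $1-\delta$,*

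$$\|f_\rho-f_{\mathbf z}\|_I^2\le50\,e_I+C\lambda w_j\qquad\text{for all }j\le J\text{ and }I\in\mathcal D_j,\tag{4.4}$$

*where $C$ is an absolute constant. On the same event, every partition $\Lambda$ of depth at most $j\le J$ with $\#\Lambda\le N$ satisfies*

$$\|f_\rho-f_{\mathbf z}\|^2\lesssim E(f_\rho,\Lambda)+\#\Lambda\,\Big(\frac Lm+\tau_j\Big).\tag{4.5}$$

**Remark 4.2** A register holds one number or the address of one cube. If the data have $b$ binary digits, then $O(b+L+\log(NP))$ bits per register suffice for exact computation. Indeed, the normal equations have fixed size and entries of $O(b+L)$ bits, so their minimal norm solutions are rationals of $O(b+L)$ bits. The terms of each running sum in phases 3 and 4 then have a common denominator of that length. For such data, the model of §2 applies to our algorithm.

### 4.2 Analysis of the Sweeps

Call a cube *visited* if it belongs to a batch of an adopted sweep. Let $k_j$ be the stage in which level $j$ is settled, so that $k_0\ge k_1\ge\dots\ge k_J$. These objects depend only on $\mathbf z^{(1)}$. Each visited cube contains a sample point, so there are at most $mL$ of them.

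A cube that contains kept cubes from both the current round and an earlier one also contains the pointer, which lies between them. Hence a cube enters the batch exactly in the first round in which it contains a kept cube. It follows that no cube is visited twice, and none is tested after one of its descendants.

**Lemma 4.3** *With probability at least $1-\delta/2$, the following hold for all $j\le J$.*

*(a) Every $I\in\mathcal D_j$ with $\mu(I)\ge1/k_j$ is visited.*

*(b) $1/k_j\le\max\{120L/m,\ 2\tau_j\}$.*

**Proof:** In stage $k$, call a cube of level at most $J$ *heavy* if $\mu(I)\ge1/k$, and *light* otherwise. There are at most $Lk$ heavy cubes. We require that in every locating phase each heavy cube receives a point, and each light child of a heavy cube receives at most $6L$ points.

A single requirement fails with probability at most $e^{-L}$ in the first case, and at most $(e/6)^{6L}$ in the second. Both bounds are below $2^{-L}$. A phase of given size is determined by its starting position in the sample, for which there are at most $m$ choices. The total failure probability is therefore at most

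$$\sum_km(1+2^d)Lk\,2^{-L}\le\delta/2 .$$

Assume from now on that all requirements hold.

(a) Consider a sweep and a heavy cube $I$ in its range of levels that never contains a kept cube. Suppose that $I$ lies after the pointer at the start of a round, as it does initially. Then $I$ contains a cube that receives a point but is not kept. Thus $Q$ cubes are kept, all preceding $I$, and $I$ still lies after the pointer. By induction every round keeps $Q$ cubes, so the sweep is not complete.

(b) Since $k_{\max}>m/(120L)$, it suffices to show that the sweep $(k,j)$, if it is run, is complete whenever $\tau_j<1/k$. In this case each level $l\le j$ has fewer than $W/k$ heavy cubes, by the definition of $\tau_j$.

The heavy cubes of level $j$, together with the light children of heavy cubes of smaller level, partition $X$ into fewer than $2^dLW/k$ intervals. In any round, each interval contains at most $6L$ kept cubes. A round that keeps $Q$ cubes therefore advances the pointer by at least

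$$\frac Q{6L}-1\ge120\cdot2^dL^3N$$

intervals. Since $R_k\ge mP/(120L^2k)$, a total of $R_k$ such rounds would advance it by at least $2^dLW/k$ intervals. This is impossible. □

### 4.3 Local Comparisons

**Lemma 4.4** *Let $I$ and the functions $g,h$, bounded by one, be fixed. Let $\bar\xi$ be the average of (4.1) over $Lk$ independent observations. With probability at least $1-2^{1-L}$,*

$$\|f-g\|_I^2-\|f-h\|_I^2\ge\bar\xi-110/k,\tag{4.6}$$

$$\|f-g\|_I^2\le5\|f-h\|_I^2+3(\bar\xi+110/k).\tag{4.7}$$

**Proof:** Put $u=\|f-g\|_I$, $v=\|f-h\|_I$ and $\Delta=\|g-h\|_I$. Then $\mathbb E\xi=u^2-v^2-\Delta^2/4$. The factorization

$$\xi=\chi_I\,(h-g)\big(2y-\tfrac34g-\tfrac54h\big)$$

gives $|\xi|\le8$ and $\mathbb E\xi^2\le16\Delta^2$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\bar\xi-\mathbb E\xi|\le\sqrt{\frac{32\Delta^2}k}+\frac{32}{3k}\le\frac{\Delta^2}{12}+\frac{110}k .$$

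This implies (4.6). It also implies $u^2-v^2\le\bar\xi+110/k+\Delta^2/3$, and (4.7) follows from $\Delta^2\le2u^2+2v^2$. □

**Proof of Theorem 4.1:** A batch has at most $QL$ cubes, each needing $O(L)$ registers. The lists of one sweep need $O(QL)$ registers. At most $L$ sweeps run at once, which gives $O(QL^3)=O(NL^7)$ registers.

In each sweep, an observation lies in at most $L$ cubes of the batch. There are at most $L^2$ sweeps, each treating at most $mL$ cubes. With batches and lists stored in search trees, the bound on the operations follows.

The error bounds are trivial if $m<60L$, so assume $m\ge60L$. For each visited $I\in\mathcal D_j$ we impose three conditions.

- One of the $L$ fits on $I$ satisfies $\|f-h\|_I^2\le2e_I+16\lambda/k_j$. Given $\mathbf z^{(1)}$, the fits are independent. By Theorem 3.1 and Markov's inequality, this condition fails with probability at most $2^{-L}$.
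- In phase 3, the conclusions of Lemma 4.4 hold for all ordered pairs of these fits. Here we condition on $\mathbf z^{(1)},\mathbf z^{(2)}$.
- In phase 4, they hold for all pairs $(g,h_I)$ with $g=0$ or $g=h_A$ for a visited $A\supsetneq I$. Here we condition on $\mathbf z^{(1)},\mathbf z^{(2)},\mathbf z^{(3)}$.

The four subsamples keep their roles in all passes, so the reuse of observations does not affect these conditional bounds. The total failure probability is at most $5mL^32^{-L}\le\delta/2$. We work on the event where these conditions and the conclusions of Lemma 4.3 hold.

Fix $\theta\in\Theta$. Let $\mathcal M$ be the list that would result if lists were never discarded, and let $F$ be the function it defines. Put $t_j=\theta+110\lambda/k_j$, which is nondecreasing in $j$. Let $g_I^-$ be the function that $I$ inherits from $\mathcal M$. By the order of the tests, this is the function used in (4.2) when $I$ is visited. Put $g_I=h_I$ if $I\in\mathcal M$, and $g_I=g_I^-$ otherwise. We claim that

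$$\|f-g_I\|_I^2\le50(e_I+t_j),\qquad I\in\mathcal D_j,\ j\le J.\tag{4.8}$$

If $I$ is not visited, the left side is at most $4\mu(I)<4/k_j$, by Lemma 4.3(a). If $I$ is visited, let $h$ be the fit from the first condition. The choice of $h_I$ gives $\bar\xi_I(h_I,h)\le0$ in phase 3, so (4.7) yields

$$\|f-h_I\|_I^2\le10e_I+\frac{80\lambda+330}{k_j}\le10e_I+4t_j .$$

This proves (4.8) when $I\in\mathcal M$. Otherwise (4.2) failed, and (4.7) gives $\|f-g_I^-\|_I^2\le5(10e_I+4t_j)+9t_j$. The claim follows.

Now start from $g_I$ and insert the listed cubes $A\subsetneq I$ from coarse to fine. Each insertion replaces $g_A^-$ by $h_A$ on $A$. Hence

$$\|f-F\|_I^2=\|f-g_I\|_I^2-\sum_{A\in\mathcal M,\ A\subsetneq I}\big(\|f-g_A^-\|_A^2-\|f-h_A\|_A^2\big).$$

By (4.2) and (4.6), each term of the sum is at least $t_j$. Thus one inequality controls both the error and the storage:

$$\|f-F\|_I^2+t_j\,\#\{A\in\mathcal M:A\subsetneq I\}\le50(e_I+t_j).\tag{4.9}$$

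Suppose that $\theta\ge\theta_*$. Starting from $X$, subdivide every cube of level less than $J$ with $e_I>\theta$. Fewer than $N$ cubes are subdivided on each level, so the resulting partition $\Lambda$ has at most $2^dNL$ cubes.

By (4.9), a cube of $\Lambda$ of level less than $J$ strictly contains at most $100$ listed cubes. A cube of level $J$ strictly contains none. All other listed cubes are members of $\Lambda$ or their ancestors. Therefore $\#\mathcal M\le102\,\#\Lambda\le Q$, and this list is not discarded.

The value of $\theta$ selected by the algorithm is consequently at most $\max\{2\theta_*,1/m\}$. Now (4.9) and Lemma 4.3(b) give (4.4).

Finally, if $\#\Lambda\le N$, then $N\theta_*\le2E(f,\Lambda)$ by Remark 2.1. Summing (4.4) over $\Lambda$ proves (4.5). □

## 5 Lower Bounds and Optimality

### 5.1 The Cost of Finding Hidden Bumps

Let $I_1,\dots,I_D$ be distinct cubes of one level with $\mu(I_i)\ge t>0$, and let $1\le q\le D$. The *bump family* $\mathcal G(q,t)$ on these cubes consists of the functions

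$$\sum_{i\in\omega}a_i\chi_{I_i},\qquad \omega\subset\{1,\dots,D\},\quad \#\omega\le q,\quad a_i^2\mu(I_i)\le t .$$

They are bounded by one and have squared norm at most $qt$.

**Lemma 5.1** *Let $\ell=\lceil\log_2m\rceil$. There is an absolute constant $c>0$ such that, for every $\mu$:*

*(i) $\mathcal R_B(\mathcal G(q,t))\ge cq\min\{t,1/m\}$;*

*(ii) $\mathcal R_B(\mathcal G(q,t))\ge cq\,\ell^{-2}\min\{t,D/(mPB)\}$;*

*(iii) $\mathcal R_B(\mathcal G(q,t))\ge cqt$ if $q\ge8B$.*

**Proof:** Fix a $(P,B)$-algorithm. For a number $0<\eta\le\sqrt t$ to be chosen, put $a_i=\eta\,\mu(I_i)^{-1/2}$ and $g_\omega=\sum_{i\in\omega}a_i\chi_{I_i}$. Form $q$ disjoint groups of $G=\lfloor D/q\rfloor$ indices. Draw $\omega$ as follows: independently, each group is empty with probability $1/2$, and otherwise contributes one uniformly chosen index.

Declare a group occupied if the norm of $f_{\mathbf z}$ on the union of its cubes exceeds $\eta/2$. If $H$ declarations are wrong, then $\|g_\omega-f_{\mathbf z}\|^2\ge H\eta^2/4$. Hence

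$$\mathbb P\{H\ge q/8\}\ge1/4\tag{5.1}$$

for every algorithm implies $\mathcal R_B(\mathcal G(q,t))\ge q\eta^2/32$.

For (iii) take $\eta^2=t$. Given the seed, at most $2^B$ vectors of declarations are possible. By Hoeffding's inequality, a fixed vector has fewer than $q/8$ errors with probability at most $e^{-9q/32}$. Since $2^Be^{-9q/32}<1/4$, (5.1) holds.

For the other parts, let $\mathbb Q_\omega$ be the joint law under $g_\omega$ of the inputs $x_1,\dots,x_m$, the seed and the final state. We first show that (5.1) follows from

$$S_\omega:=\sum_{i\notin\omega}\mathrm{KL}(\mathbb Q_\omega\,\|\,\mathbb Q_{\omega\cup\{i\}})\le D/32\qquad\text{for all }\omega.\tag{5.2}$$

Choose a uniform group, draw $\omega$ conditioned on that group being empty, and choose a uniform index $i$ in the group. The conditioning event has probability $1/2$, so the mean of $\mathrm{KL}(\mathbb Q_\omega\|\mathbb Q_{\omega\cup\{i\}})$ is at most $2(D/32)/(qG)\le1/8$. By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $1/4$. Thus $\mathbb EH\ge\frac q2(1-\frac14)$. Since $H\le q$, (5.1) follows.

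For (i) take $\eta^2=\min\{t,1/m\}/32$. The divergence between the laws of the entire sample under $g_\omega$ and $g_{\omega\cup\{i\}}$ is

$$-\tfrac12m\mu(I_i)\ln(1-a_i^2)\le m\eta^2\le1/32 .$$

This gives (5.2) by data processing.

It remains to prove (ii). If $t<\ell/m$, it follows from (i). So assume $t\ge\ell/m$, which implies $D\le m$. Take

$$\eta^2=c_0\ell^{-2}\min\{t,D/(mPB)\},$$

with $c_0\le1/144$ to be fixed. Sort the indices into at most $\ell+1$ classes of the form $\{i:u/2<\mu(I_i)\le u\}$, where $u\ge t$ is a power of $1/2$. Fix $\omega$ and one class. Let $a$ be the largest $a_i$ in the class, and put $r=6\ell$. Then

$$ar\le1/2,\qquad a^2\le2\eta^2/u .\tag{5.3}$$

*Blocks.* Cut the sample into consecutive blocks of length $\lfloor\ell/u\rfloor$, the last possibly shorter. The probability that some cube of the class receives more than $r$ points from some block is at most $m^2(e/6)^{6\ell}\le m^{-4}$. If this happens, use blocks of length one instead. In either case the blocks depend only on the inputs, and each has at most $r$ points in each cube of the class. Their number $T$ satisfies

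$$\mathbb ET\le2+2mu/\ell\le4mu/\ell .\tag{5.4}$$

*Factorization.* Condition on the inputs and the seed, so that the labels are independent. Let $V$ be the list of states at the ends of all blocks in all passes. It determines the final state and has entropy at most $TPB\ln2$.

For $i\notin\omega$ in the class, let $Y_{v,i}$ be the vector of labels of the points of block $v$ that lie in $I_i$. Adding $i$ to $\omega$ multiplies the probability of the labels of block $v$ by

$$Z_{v,i}=\prod_{y\text{ in }Y_{v,i}}(1+a_iy)\in[1-ar,\ 1+2ar].$$

A value of $V$ prescribes the states at which each block is entered and left in each pass. The label vectors that produce this value therefore form a product set over the blocks. Consequently the likelihood ratio of $V$ is

$$\prod_v\bar Z_{v,i},\qquad \bar Z_{v,i}:=\mathbb E_\omega(Z_{v,i}\mid V).$$

*Information bound.* We have $\mathbb E_\omega\bar Z_{v,i}=1$ and $\bar Z_{v,i}\ge1/2$. Using $-\ln z\le(1-z)+(1-z)^2/z$, we bound the divergence between the two laws of $V$ by

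$$\sum_v\mathbb E_\omega(-\ln\bar Z_{v,i})\le2\sum_v\mathbb E_\omega(\bar Z_{v,i}-1)^2\le9a^2r^2\sum_v\mathrm I(Y_{v,i};V).$$

Here $\mathrm I$ is mutual information under $g_\omega$. The last step is Pinsker's inequality for the conditional and unconditional laws of $Y_{v,i}$, since $Z_{v,i}$ ranges over an interval of length $3ar$.

The vectors $Y_{v,i}$ are independent, so $\sum_{v,i}\mathrm I(Y_{v,i};V)$ is at most the entropy of $V$. Now average over the inputs and the seed. By (5.3) and (5.4), the class contributes to $S_\omega$ at most

$$9a^2r^2\,PB\ln2\ \mathbb ET\le1800\,\eta^2\ell\,mPB .$$

Summing over the classes gives $S_\omega\le3600\,c_0D$. This is (5.2) when $c_0$ is small enough. □

### 5.2 Optimality for Every Input Distribution

We can now answer question (i).

**Theorem 5.2** *Given $B\ge1$, run the algorithm with $N=2^{d+4}LB$, so that it uses $O(BL^8)$ registers. For every $\rho$, with probability at least $1-\delta$,*

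$$\|f_\rho-f_{\mathbf z}\|^2\le C\Big(L^4\,\mathcal R_B(\mathcal K(f_\rho))+E(f_\rho,\mathcal D_J)+\frac Lm\Big).\tag{5.5}$$

*Here $\mathcal R_B$ refers to the actual marginal $\mu$ and to the same $m$ and $P$. The constant $C$ depends only on $d$ and $K$.*

If $f_\rho\in\mathcal A^\gamma$ and $2^{Jd}\ge m^{1/(2\gamma)}$, the middle term is $O(1/m)$. A logarithmic depth therefore suffices, and then $L\sim\log m$ for $\delta=m^{-\beta}$.

**Proof:** Write $f=f_\rho$ and $\mathcal R=\mathcal R_B(\mathcal K(f))$. Let $\nu_j$ be the number of cubes $I\in\mathcal D_j$ with $e_I>w_j$. Starting from $X$, subdivide all such cubes of level less than $J$, and sum (4.4) over the resulting partition. Since $w_{j+1}\le2^dw_j$ and $\tau_0\le1/m$, we get

$$\|f-f_{\mathbf z}\|^2\lesssim E(f,\mathcal D_J)+\frac Lm+\theta_*+\sum_{j<J}\nu_jw_j .\tag{5.6}$$

We bound the last two terms by finding bump families inside $\mathcal K(f)$.

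*Claim. Suppose that $\nu\ge1$ cubes of level $j\le J$ satisfy $e_I\ge t>0$, and put $q=\lceil\nu/(2^{d+1}L)\rceil$. Then every bump family $\mathcal G(q,t/2)$ on cubes of a level $l\le j$ is contained in $\mathcal K(f)$.*

Let $g$ belong to such a family. Then $\|g\|^2\le\nu t/2\le\|f\|^2$. So we need only consider pairs $(n,i)$ with $\sigma_{n,i}(f)^2<\nu t/2$. For such a pair, Remark 2.1 shows that $n>\nu$ and that an optimal partition subdivides a cube of level $j$. In particular, $i>j$ and $n\ge1+(2^d-1)(j+1)$.

On the other hand, $g$ is piecewise constant on a partition of depth at most $l$ with at most $1+(2^d-1)lq$ cubes. If $q=1$, this number is at most $n$. If $q\ge2$, then $q\le\nu/(2^dL)$, and the number is at most $1+\nu\le n$. Hence $\sigma_{n,i}(g)=0$, which proves the claim.

Recall that $e_I\ge t$ implies $\mu(I)\ge t$. If $\theta_*>0$, then $N$ cubes of one level satisfy $e_I\ge\theta_*$. Apply the claim to these cubes, for which $q=8B$. Lemma 5.1(iii) gives

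$$N\theta_*\lesssim L\mathcal R .\tag{5.7}$$

Now fix $j<J$ with $\nu_j\ge1$. We use the claim with $\nu=\nu_j$ and $t=w_j$, so that $\nu_j\lesssim Lq$. There are three cases.

- If $w_j=\theta_*$, then $\nu_j<N$, and (5.7) gives $\nu_jw_j\lesssim L\mathcal R$.
- If $w_j=L/m$, place the bumps on the $\nu_j$ cubes themselves. Lemma 5.1(i) gives $\mathcal R\gtrsim q/m$, so $\nu_jw_j\lesssim L^2\mathcal R$.
- If $w_j=\tau_j$, then some level $l\le j$ has at least $\tau_jW$ cubes of mass at least $\tau_j$. Level $j$ has at least $\nu_j$ such cubes. Place the bumps on the larger of these two collections. Then $D\ge q$ and $D\ge\tau_jmPB$. Lemma 5.1(ii) gives $\mathcal R\gtrsim q\tau_j/L^2$, so $\nu_jw_j\lesssim L^3\mathcal R$.

Inserting these bounds and (5.7) into (5.6), and using $J\le L$, proves (5.5). □

### 5.3 Sharp Rates on Approximation Classes

We turn to question (ii), with $\alpha$ and $\zeta$ as in (1.3).

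**Theorem 5.3** *(a) Fix $\beta\ge1$ and $\gamma_0>0$. Run the algorithm with $\delta=m^{-\beta}$ and $J=\lceil(\log_2m)/(2\gamma_0d)\rceil$. Let $\mu$ be arbitrary. Suppose that $f_\rho\in\mathcal A^\gamma$ for some $\gamma\ge\gamma_0$, and that $\sup_nn^s\sigma_n(f_\rho)<\infty$ for some $s>0$, as is the case for $f_\rho\in\mathcal B^s$. Then (1.2) holds with probability at least $1-m^{-\beta}$, and also in expectation. The constant depends only on $d,K,\beta,\gamma_0,s$, $|f_\rho|_{\mathcal A^\gamma}$ and the supremum above.*

*(b) Let $0<\gamma\le s$. Suppose that $\mu$ agrees with Lebesgue measure on all dyadic cubes of volume at least $2^{-d}/m$. Let $\mathcal F$ be the set of functions $g$ with $|g|\le1$, $|g|_{\mathcal A^\gamma}\le1$ and $|g|_{\mathcal B^s}\le1$. Then for all $P$ and $B$,*

$$\mathcal R_B(\mathcal F)\ge\frac{c(d,s,\gamma)}{(\log m)^{2s+3}}\Big(m^{-\frac{2s}{2s+1}}+B^{-2s}+(mPB)^{-\alpha}\Big).$$

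Part (b) includes uniform measures on grids with $O(\log m)$ binary digits. By Remark 4.2, the two parts therefore match up to logarithms when memory is counted in bits on both sides.

**Proof:** (a) Put

$$\varepsilon=\max\{(L/m)^{2s/(2s+1)},\ N^{-2s},\ W^{-\alpha}\}\ge1/m .$$

We may assume $\varepsilon\le1$. Let $n=\lfloor\varepsilon^{-1/(2s)}\rfloor\le N$, and let $j\ge0$ be the least integer with $2^{jd}\ge\varepsilon^{-1/(2\gamma)}$. Then $j\le J$.

Take a partition attaining $\sigma_n(f_\rho)$, and replace its cubes of level greater than $j$ by their ancestors of level $j$. The resulting partition $\Lambda$ has at most $n$ cubes, and

$$E(f_\rho,\Lambda)\le\sigma_n(f_\rho)^2+E(f_\rho,\mathcal D_j)\lesssim\varepsilon .$$

We have $L/m\le\varepsilon^{1+1/(2s)}$. By (4.3) and $W\ge\varepsilon^{-1/\alpha}$, we also have $\tau_j\le2^d\varepsilon^{1+1/(2s)}$. Now (4.5) gives $\|f_\rho-f_{\mathbf z}\|^2\lesssim\varepsilon$. The bound in expectation follows because the squared error never exceeds $4$.

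(b) Put

$$\varepsilon=\max\{m^{-2s/(2s+1)},\ (8B)^{-2s},\ (mPB)^{-\alpha}\}.$$

Let $j\ge0$ be the least integer with $D:=2^{jd}\ge\varepsilon^{-\zeta}$, and set

$$q=\lceil\varepsilon^{-1/(2s)}\rceil,\qquad t=c_1\,\varepsilon^{1+1/(2s)}(j+1)^{-2s-1},$$

with $c_1\le2^{-d}$. Since $1/(2s)\le\zeta\le1+1/(2s)$, we have $q\le D\le2^dm$ and $t\le1/D$. Thus $\mathcal G(q,t)$ is defined on the cubes of $\mathcal D_j$.

Let $g$ belong to this family. It is piecewise constant on $\mathcal D_j$, so $|g|_{\mathcal A^\gamma}^2\le D^{2\gamma}qt$. Each cube $I\in\mathcal T(g,\eta)$ contains a bump and satisfies $\|g\|_I>\eta$. Hence

$$\#\mathcal T(g,\eta)\le(j+1)\,q\min\{1,t/\eta^2\},\qquad\text{and so}\qquad |g|_{\mathcal B^s}^2\le((j+1)q)^{2s+1}t .$$

Since $2\gamma\zeta\le1$, both seminorms are at most one when $c_1=c_1(d,s,\gamma)$ is small. Thus $\mathcal G(q,t)\subset\mathcal F$.

According to which term defines $\varepsilon$, we have $t\le1/m$, or $q=8B$, or $t\le D/(mPB)$. In each case Lemma 5.1 gives $\mathcal R_B(\mathcal F)\ge cqt/\ell^2$. Since $j+1\lesssim\log m$, the assertion follows. □

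Take $P=1$ and $N=m$ in part (a). Since $\alpha\ge s/(2s+1)$, the first term of (1.2) dominates. Our estimator then satisfies (1.1) for every marginal, with $\log m$ in place of $\log^2m$. It is also universally consistent whenever $N\to\infty$: apply (4.5) with $\Lambda=\mathcal D_j$, and let first $m$ and then $j$ tend to infinity.

For $\gamma\le s$, Theorem 5.3 shows that the memory necessary and sufficient for the rate $m^{-2s/(2s+1)}$ is

$$\max\Big\{m^{\frac1{2s+1}},\ \frac1P\,m^{\min\{1,\ \frac{s}{\gamma(2s+1)}\}}\Big\},$$

where both rate and memory are understood up to logarithms. In particular, if $\gamma\le s/(2s+1)$, every one-pass algorithm attaining (1.1) needs nearly as much memory as the whole sample.

For example, let $s=1$ and $\gamma=1/3$. A partition with $m^{1/3}$ cubes supports the optimal squared error $m^{-2/3}$. With one pass and memory $m^{1/3}$, however, the best attainable squared error is $m^{-4/9}$, up to logarithms.

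## 6 Remaining Questions

Theorem 5.2 concedes logarithmic factors in both accuracy and memory. We have not optimized them, and their true size is open. Our timetable also uses the sample size $m$ in advance.

For data of infinite precision, the registers of our algorithm hold real numbers. Rounding the inputs need not be harmless when $K\ge1$ and $\mu$ is arbitrary, because a polynomial may vary rapidly on a very small set of large mass. It would be useful to know the precision required for a given marginal.

Finally, the proof of (4.9) relies on any two cells being nested or disjoint. It does not cover the anisotropic partitions of [1, §3.2.2].
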